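# The Limit of Empirical Noise Models in Partially Observed Stochastic Control with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control model is often built by replacing the unknown law of the system noise with the empirical measure of $n$ samples. For continuous systems, Kara and Yüksel proved that the resulting optimal cost is consistent if the observation channel is continuous in total variation or the state is observed. We ask what it converges to for other channels. We consider discounted problems with bounded cost and finitely many actions, and assume only Borel measurability. The optimal cost always converges almost surely, to that of a problem in which the controller is also told an unordered set of past disturbances, selected by a Lebesgue decomposition. We determine the limiting true costs of policies that are asymptotically optimal for the empirical model, and we characterize the channels for which the method is consistent on every plant. For linear systems with a known initial state, a disturbance density and vanishing Gaussian sensor noise, the empirical model behaves, away from critical sample sizes, as if the state were observed with a delay given by Toeplitz ranks. Finally, quantizing the observations uniformly to $k_n\to\infty$ levels restores consistency for all models if and only if $k_n=n^{o(1)}$.

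## 1. Introduction

### 1.1. Preliminaries

Let $\mathbb X,\mathbb Y,\mathbb W$ be standard Borel spaces and let $\mathbb U$ be a **finite** action set. Consider
$$X_{t+1}=f(X_t,U_t,W_t),\qquad Y_t=g(X_t,V_t),\qquad t\ge0,$$
where $f,g$ are Borel and $X_0$, the i.i.d. sequence $(W_t)$ and the i.i.d. sequence $(V_t)$ are independent. The *channel* $Q(\cdot|x)$ is the law of $g(x,V_0)$.

A policy $\gamma$ consists of Borel rules $U_t=\gamma_t(H_t)$, where $H_t=(Y_{[0,t]},U_{[0,t-1]})$. Fix a Borel cost $c:\mathbb X\times\mathbb U\to[0,1]$ and $\beta\in(0,1)$. When the disturbances $W_t$ have law $\nu$, write
$$J(\nu,\gamma)=\mathbb E^{\gamma}_\nu\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad J^*(\nu)=\inf_\gamma J(\nu,\gamma).$$
These assumptions hold throughout unless we say otherwise.

Only the true disturbance law $\mu$ is unknown. The designer has an i.i.d. sample $\xi=(\xi_1,\dots,\xi_n)$ from $\mu$ and uses $\mu_n=\frac1n\sum_i\delta_{\xi_i}$. A *design* is a sequence of policies $\gamma_n$ that are jointly Borel in the sample and the history. It is *certainty equivalent* if $J(\mu_n,\gamma_n)-J^*(\mu_n)\to0$ in probability. By Lemma A.1, $J^*(\mu_n)$ is measurable and such designs exist.

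We study three problems.

**Problem 1: The limit of the empirical model.** Does $J^*(\mu_n)$ converge for an arbitrary channel, and to what?

**Problem 2: Robustness.** How does a certainty equivalent design perform on the true system?

**Problem 3: The role of the sensor.** Which channels make the method consistent, how much data does an accurate sensor require, and how can inconsistency be repaired?

### 1.2. Literature review

Kara and Yüksel [1, Corollary 5.2] prove $J^*(\mu_n)\to J^*(\mu)$ for continuous $f,c$ and compact $\mathbb U$ in two cases, by different arguments: channels that are continuous in total variation, and perfect observation. When $\mu$ has a density, they show that a density estimator works for any channel [1, Corollary 5.3].

Later work has sharpened the two cases. Rates [2] and central limit theorems [3] are available under perfect observation. Wasserstein bounds for channels that are Lipschitz in total variation are given in [4], with an example showing that the underlying filter bound fails without channel regularity.

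Sampled optimal costs are known to be biased downward [5]. It is also known that the empirical measure of *whole paths* destroys the information structure, since the first step typically identifies the path [6, 7, 8]. Smoothing [7] and quantization [6, 8] are the established remedies. Our model draws a fresh disturbance at each step, so it reveals nothing about the future. Instead it reveals part of the hidden past. To our knowledge, neither this part nor the resulting limit has been identified before.

Our proofs use several known ideas:

- uniformly random actions and counting of policies, as in [9];
- the martingale decomposition used for information relaxations [10];
- a soft covering argument in the spirit of [11], carried out with U-statistics [12];
- the rank increments of Sain and Massey [13].

### 1.3. Exposed disturbances and some examples

#### 1.3.1. The limit problem

Let $\mathbb P$ be the *reference law*, under which $W_t\sim\mu$ and the actions are i.i.d. uniform and independent of all exogenous variables. Suppose rules $\gamma_s$ choose actions from past actions and exogenous variables. If $F$ is bounded and depends on the actions only through $U_{[0,t]}$, then
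$$\mathbb E^\gamma F=\mathbb E[\Lambda^\gamma_tF],\qquad \Lambda^\gamma_t=\prod_{s\le t}|\mathbb U|\,1\{U_s\text{ is the action prescribed by }\gamma_s\}.\tag{1.1}$$
Indeed, given the exogenous variables, exactly one action sequence obeys the rules.

For $s<t$ put $H_{t,s}=(H_t,(W_j)_{j<t,\,j\ne s})$. Take the Lebesgue decomposition of the $\mathbb P$-law of $(H_{t,s},W_s)$ with respect to $\mathrm{law}(H_{t,s})\otimes\mu$. This gives a Borel set $N_{t,s}$, null for the product measure, outside which the law is absolutely continuous. After discarding a null set of values of $H_{t,s}$, every section of $N_{t,s}$ in the variable $w_s$ is $\mu$-null.

**Definition 1.1.** The disturbance $W_s$ is *exposed at time $t$* if $(H_{t,s},W_s)\in N_{t,s}$. Let $S_t$ be the set of such indices $s$, and put
$$G_t=\{W_s:s\in S_t\},\qquad K_t=(H_t,G_0,\dots,G_t).$$
Here $G_t$ is a finite subset of $\mathbb W$ and carries no time labels. The *limit problem* is the true control problem with policies $U_t=\eta_t(K_t)$. Its optimal cost is denoted by $J^\sharp$.

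Clearly $J^\sharp\le J^*(\mu)$. By (1.1), the choice of the sets $N_{t,s}$ does not affect $J^\sharp$.

We will use the following property repeatedly. Let $\omega$ be independent of $(H_t,W_{[0,t-1]})$, and let $M$ be a Borel set all of whose sections $M(h,\omega)\subset\mathbb W$ are $\mu$-null. Then, almost surely,
$$W_s\in M(H_{t,s},\omega)\ \Longrightarrow\ s\in S_t.\tag{1.2}$$
This follows from Fubini's theorem and absolute continuity outside $N_{t,s}$. Applied to $N_{t,s}$ at time $t+1$, it gives $S_t\subset S_{t+1}$ almost surely.

#### 1.3.2. Examples

In each example $X_0$ is known. The limits in (i)–(iii) follow from Theorems 2.1 and 3.1.

**(i) The learned policy can be the worst one.** Let $W=(Z,A)$, with $Z\sim\mathrm{Bernoulli}(p)$, $\frac12<p<1$, and $A$ independent and uniform on $[0,1)$. Let $X_{t+1}=W_t$ and $g((z,a),v)=za+(1-z)v$, with $V_t$ uniform. The controller pays $1$ for a wrong guess of the current $Z$.

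The observation is independent of $Z$, so the optimal error probability is $1-p$ at each $t\ge1$. A disturbance is exposed exactly when $Z=1$, so $J^\sharp=0$. On the true system, every certainty equivalent design asymptotically guesses $0$ and errs with probability $p$.

**(ii) The order of the disturbances can remain hidden.** Let $\mu$ be uniform on $[0,1)$, and let the state store a clock, $W_0$ and $W_1$. The only informative observation is $Y_2=W_0+W_1 \bmod 1$. The only cost is for guessing wrongly at time $2$ whether $W_0<\frac12$. Then $G_2=\{W_0,W_1\}$, and
$$J^*(\mu)=\beta^2/2,\qquad \lim_n J^*(\mu_n)=\beta^2/4 .$$
Revealing the ordered pair would give cost $0$.

**(iii) Resampling the sensor noise removes it.** Let $W_t=(W'_t,V'_t)$ have independent components, where $W'_t$ drives the plant and $V'_t$ is nonatomic. Let $Y_{t+1}=h(X_{t+1})+V'_t$, which fits our model after adding $V'_t$ to the state. Given the earlier disturbances, this equation confines $W_t$ to a null set. So $W_t$ is exposed at time $t+1$, and the limit is the fully observed optimal cost, however noisy the sensor is.

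**(iv) A compact action set is not enough.** Let $W=(Z,A_1,A_2,\dots)$ consist of independent fair bits. An action is a guess of the current $Z$ together with a number $\theta\in\{0\}\cup\{1/j:j\ge1\}$. The next state is $(Z,\theta A_{1/\theta})$, with second coordinate $0$ if $\theta=0$, and only this coordinate is observed.

All maps are continuous. Each observation reveals at most one bit, so nothing is exposed. Yet almost surely some $A_j$ agrees with $Z$ on the whole sample. Hence $J^*(\mu_n)=0$ for every $n$, whereas $J^*(\mu)=\beta/(2-2\beta)$.

### 1.4. Summary of results and contributions

For finite $\mathbb U$, bounded cost and Borel data, we prove the following.

- $J^*(\mu_n)\to J^\sharp$ almost surely (Theorem 2.1).
- Certainty equivalent designs perform like optimal policies of the limit problem that are always told that nothing has been exposed (Theorem 3.1).
- A channel gives consistent optimal costs for all plants exactly when, for every prior, the posterior is almost surely either absolutely continuous with respect to the prior or a point mass. Robustness for all plants holds exactly when it is almost surely absolutely continuous (Theorem 4.1).
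- For linear systems with known initial state, a disturbance density and Gaussian sensor noise of size $\sigma$, the transitions occur at sample sizes $\sigma^{-r_j}$, where the $r_j$ are Toeplitz rank increments (Theorem 5.1).
- Uniform quantization to $k_n\to\infty$ levels is consistent for every model exactly when $k_n=n^{o(1)}$ (Theorem 6.1).

## 2. Convergence of the Optimal Cost under Empirical Noise Models

**Theorem 2.1.** *Under the assumptions of Section 1.1, $J^*(\mu_n)\to J^\sharp$ almost surely.*

We regard the sample as side information about the disturbances. The controller can decode $G_t$ from it, and asymptotically it learns nothing else.

Sections 2.1 and 2.2 allow $G_t$ to be any Borel function of $(H_t,W_{[0,t-1]})$, with $K_t$ and $J^\sharp$ defined accordingly. This generality is needed in Section 5.

### 2.1. Dynamic programming with side information

Consider the equations
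$$q_t(K_t,U_t)=\mathbb E\big[c(X_t,U_t)+\beta v_{t+1}(K_{t+1})\,\big|\,K_t,U_t\big],\qquad v_t=\min_uq_t(\cdot,u).\tag{2.1}$$
Since $U_t$ is uniform and independent of $K_t$, they define a $\beta$-contraction in the norm $\sup_t\|v_t(K_t)\|_{L^\infty}$. Take Borel versions of the fixed point, with values in $[0,1/(1-\beta)]$. Put
$$\Delta_t=q_t-v_t\ge0,\qquad \zeta_t=c(X_t,U_t)+\beta v_{t+1}(K_{t+1})-q_t(K_t,U_t).$$
Unless arguments are shown, $\Delta_t$ is evaluated at $(K_t,U_t)$. We have $\mathbb E[\zeta_t|K_t,U_t]=0$, and telescoping gives
$$\sum_{t<T}\beta^tc(X_t,U_t)=v_0(K_0)+\sum_{t<T}\beta^t(\Delta_t+\zeta_t)-\beta^Tv_T(K_T).\tag{2.2}$$

By (1.1), a policy $\eta$ based on $K_t$ costs $\mathbb Ev_0(K_0)+\sum_t\beta^t\mathbb E[\Lambda^\eta_t\Delta_t]$. Thus $J^\sharp=\mathbb Ev_0(K_0)$, and minimizing $q_t$ is optimal. A policy $\eta$ is optimal exactly when $\mathbb E[\Lambda_t^\eta\Delta_t]=0$ for all $t$.

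### 2.2. The sample as side information

Fix $T\le n$ and let $\Omega_T=(X_0,W_{[0,T-1]},V_{[0,T]},U_{[0,T-1]})$. Extend $\mathbb P$ by choosing distinct indices $I_0,\dots,I_{T-1}$ uniformly from $\{1,\dots,n\}$, independently of $\Omega_T$. Set $\xi_{I_s}=W_s$ and fill the other entries with fresh draws from $\mu$. We call this the *planted sample*.

In the empirical model, $W_s=\xi_{I_s}$ with independent uniform indices. Conditioning these indices to be distinct gives exactly the planted law. Hence, under any design, the two laws of $(\xi,\Omega_T)$ differ by at most $T^2/n$ on every event.

For $t<T$, a second random vector $\xi'$, and a bounded function $F$ of $\Omega_T$, define
$$d_n(F)=\sup_{|\phi|\le1}\Big|\mathbb E\big[F\,\phi(K_t,U_t,\xi)\big]-\mathbb E\big[F\,\phi(K_t,U_t,\xi')\big]\Big|.$$

**Lemma 2.2.** *Let the model depend on $n$, with $\mathbb U$ and $\beta$ fixed. Suppose that for the planted sample and all fixed $t<T$:*

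*(D) there are Borel decoders $\hat G_t$ with $\mathbb P(\hat G_t(H_t,\xi)\ne G_t)\to0$;*

*(H) there is a vector $\xi'$, conditionally independent of $\Omega_T$ given $K_t$, with $d_n(\zeta_t)\to0$.*

*Then $J^*(\mu_n)-J^\sharp\to0$ almost surely. A design is certainty equivalent if and only if, with the planted sample,*
$$\mathbb E[\Lambda_t^{\gamma_n}\Delta_t]\to0\quad\text{for every }t.\tag{2.3}$$

*Proof.* The weight $\Lambda^{\gamma_n}_t$ is a function of $(K_t,U_t,\xi)$ bounded by $|\mathbb U|^{t+1}$. If $\xi$ is replaced by $\xi'$, its product with $\zeta_t$ has mean zero by conditional independence. So (H) gives $\mathbb E[\Lambda^{\gamma_n}_t\zeta_t]\to0$.

Combining this with (1.1), (2.2) and the planting estimate, we obtain for every design
$$\limsup_n\Big|\mathbb EJ(\mu_n,\gamma_n)-J^\sharp-\sum_{t<T}\beta^t\,\mathbb E[\Lambda_t^{\gamma_n}\Delta_t]\Big|\le\frac{\beta^T}{1-\beta}.\tag{2.4}$$
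The summands are nonnegative. They do not depend on $T$, because the planted entries $W_t,\dots,W_{T-1}$ are as good as fresh draws at time $t$.

Applying (2.4) to a certainty equivalent design gives $\liminf_n(\mathbb EJ^*(\mu_n)-J^\sharp)\ge0$. For the reverse bound, use the design that minimizes $q_t$ with $\hat G$ in place of $G$. It satisfies (2.3) by (D). Hence $\mathbb EJ^*(\mu_n)-J^\sharp\to0$.

The gap $J(\mu_n,\gamma_n)-J^*(\mu_n)$ is bounded and nonnegative, so it vanishes in probability exactly when its mean vanishes. By (2.4), this is equivalent to (2.3).

It remains to prove concentration. Change one sample point and couple the two empirical models through their indices. They differ by time $t$ with probability at most $t/n$. Thus each $J(\mu_n,\gamma)$, and hence $J^*(\mu_n)$, changes by at most $(1-\beta)^{-2}/n$. The bounded differences inequality [14] gives
$$\mathbb P\big(|J^*(\mu_n)-\mathbb EJ^*(\mu_n)|>\epsilon\big)\le2e^{-2n\epsilon^2(1-\beta)^4}.\tag{2.5}$$
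The Borel–Cantelli lemma completes the proof. ∎

### 2.3. Proof of the limit theorem

Return to the sets $G_t$ of Definition 1.1. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 2.3 (decoding).** *There are Borel maps $\hat G_t$ such that $\hat G_t(H_t,\xi)=G_t$ almost surely for the planted sample. For an i.i.d. sample from $\mu$ that is independent of $H_t$, they return $\emptyset$ almost surely.*

**Lemma 2.4 (hiding).** *Fix $t<T$. Obtain $\xi'$ from the planted sample by redrawing the entries $\xi_{I_s}$ with $s\notin S_t$. Then $\xi'$ is conditionally independent of $\Omega_T$ given $K_t$, and $d_n(F)\to0$ for every bounded Borel function $F$ of $\Omega_T$.*

These lemmas verify (D) and (H), so Theorem 2.1 follows from Lemma 2.2. ∎

## 3. Robustness of Certainty Equivalent Designs

For a policy $\eta$ of the limit problem, define its *muted* version by $\eta^\circ_t(h)=\eta_t(h,\emptyset,\dots,\emptyset)$. This is an ordinary policy. Let
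$$\mathcal C=\{J(\mu,\eta^\circ):\ \eta\text{ is optimal for the limit problem}\}.$$

**Theorem 3.1.** *For every certainty equivalent design, $\operatorname{dist}(J(\mu,\gamma_n),\mathcal C)\to0$ in probability. Conversely, for each $a\in\mathcal C$ there is a certainty equivalent design with $J(\mu,\gamma_n)=a$ almost surely for all $n$.*

*In particular, $J(\mu,\gamma_n)\to J^*(\mu)$ in probability for all such designs if and only if $\mathcal C=\{J^*(\mu)\}$.*

*Proof.* We begin with the converse. Run an optimal $\eta$ with the decoders of Lemma 2.3 in place of $G_t$. The expectations in (2.3) are zero, so this design is certainty equivalent. On the true system the sample is independent of the disturbances. By Lemma 2.3 and (1.1), the decoders then return $\emptyset$, and the design acts as $\eta^\circ$.

Now let $\gamma_n$ be any certainty equivalent design, and put
$$b_t(h,u)=\mathbb P(S_t=\emptyset\,|\,H_t=h)\ \Delta_t((h,\emptyset,\dots,\emptyset),u).$$
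Apply (2.3) and Lemma 2.4 with $F=1\{S_t=\emptyset\}\Delta_t$. On $\{S_t=\emptyset\}$ the vector $\xi'$ is entirely fresh. Therefore
$$\mathbb E[\Lambda^{\gamma_n}_t\,b_t(H_t,U_t)]\to0$$
when the sample is *independent* of the system. By (1.1), this is an expectation in the true closed loop. In that loop, for every $\delta>0$,
$$\mathbb P^{\gamma_n}(b_t>0)\le|\mathbb U|^{t+1}\,\mathbb P(0<b_t<\delta)+\delta^{-1}\mathbb E[\Lambda^{\gamma_n}_tb_t].$$
Letting $n\to\infty$ and then $\delta\to0$ shows that $\mathbb P^{\gamma_n}(b_t>0)\to0$.

Let $\tilde\gamma_n$ follow $\gamma_n$, except that any action with $b_t>0$ is replaced by a minimizer of $q_t((h,\emptyset,\dots,\emptyset),\cdot)$. Over any fixed horizon, the two true closed loops agree with probability tending to one. Hence $\mathbb E|J(\mu,\gamma_n)-J(\mu,\tilde\gamma_n)|\to0$.

Fix the sample. Let $\eta$ follow $\tilde\gamma_n$ while nothing has been exposed, and minimize $q_t$ afterwards. On $\{S_t=\emptyset\}$ we have $\mathbb P(S_t=\emptyset|H_t)>0$ almost surely. Thus $\Delta_t(K_t,\eta_t(K_t))=0$ almost surely, and $\eta$ is optimal. Since $\eta^\circ=\tilde\gamma_n$, we conclude that $J(\mu,\tilde\gamma_n)\in\mathcal C$. ∎

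## 4. Necessary and Sufficient Conditions on the Channel

Fix $\mathbb X$, $\mathbb Y$, $Q$ and $\beta$. A *plant* is any choice of the remaining data in Section 1.1. For a prior $\pi$ on $\mathbb X$, let $\lambda=\pi Q$ be the law of one observation, and let $\pi_y$ be the posterior.

**Theorem 4.1.**

*(a) $J^*(\mu_n)\to J^*(\mu)$ almost surely for every plant if and only if, for every prior $\pi$ and $\lambda$-almost every $y$, either $\pi_y\ll\pi$ or $\pi_y$ is a point mass.*

*(b) $J(\mu,\gamma_n)\to J^*(\mu)$ in probability for every plant and every certainty equivalent design if and only if, for every prior $\pi$, we have $\pi_y\ll\pi$ for $\lambda$-almost every $y$.*

*Proof. Sufficiency.* Given a plant, take $\pi=\sum_t2^{-t-1}\mathrm{law}(X_t)$ under $\mathbb P$. In case (a), let $\mathbb Y_0$ be the set of $y$ for which $\pi_y$ is a point mass. In case (b), let $\mathbb Y_0=\emptyset$.

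For $\pi$-almost every $x$, the restriction of $Q(\cdot|x)$ to $\mathbb Y_0^c$ is absolutely continuous with respect to $\lambda$. So on $\{Y_{t+1}\notin\mathbb Y_0\}$, the law of $(H_{t+1},W_{[0,t]})$ is absolutely continuous with respect to the law in which $Y_{t+1}$ is an independent draw from $\lambda$. Under the latter law, $N_{t+1,t}$ is null. For $s<t$, membership in $N_{t+1,s}$ implies $s\in S_t$ by (1.2). Hence
$$S_{t+1}=S_t\quad\text{almost surely on }\{Y_{t+1}\notin\mathbb Y_0\}.\tag{4.1}$$
In case (b), nothing is ever exposed, and Theorem 3.1 gives the claim.

In case (a), we show by induction that the conditional law of $X_t$ given $K_t$ depends only on $H_t$. This is clear at $t=0$. If it holds at $t$, the law of $(X_{t+1},Y_{t+1})$ given $(K_t,U_t)$ depends only on $(H_t,U_t)$. When $Y_{t+1}\notin\mathbb Y_0$, the set $G_{t+1}$ adds nothing, by (4.1). When $Y_{t+1}\in\mathbb Y_0$, the observation already determines $X_{t+1}$. This completes the induction.

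Consequently, the contraction (2.1) preserves the closed class of sequences in which $v_t$ depends only on $H_t$, and then $q_t$ depends only on $(H_t,U_t)$. So the limit problem has an ordinary optimal policy, and $J^\sharp=J^*(\mu)$.

*Necessity.* Let $\pi$ violate the relevant condition. Take $X_0$ constant, $X_{t+1}=W_t$, $\mu=\pi$, $\mathbb U=\{0,1\}$ and
$$c(x,u)=\tfrac12\big(1+u\varphi(x)\big),\qquad \varphi=1_B-a .$$
We will choose $B$ from a countable algebra generating the Borel sets, and $a$ from the rationals in $[0,1]$. There are countably many such pairs. So if each violating $y$ admits a suitable pair, one pair serves a set of $y$ of positive measure.

Write $\pi_y=\pi_y^{\rm ac}+\pi_y^{\rm s}$ for the Lebesgue decomposition with respect to $\pi$. The pairs $(X_t,Y_t)$, $t\ge1$, are i.i.d., and an action affects only the current cost. In the limit problem, $X_t$ is revealed when it falls in the singular part. Otherwise its posterior is proportional to $\pi^{\rm ac}_{Y_t}$.

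For (a), suppose $\pi_y^{\rm s}\neq0$ and $\pi_y$ is not a point mass. Choose $B$ with $0<\pi_y(B)<1$. After complementing $B$ if necessary, $\pi_y^{\rm s}(B)>0$. Choose $a\in(\pi_y(B),1)$. At this $y$ the ordinary optimal action is $1$. Switching to $0$ when the state is revealed to lie in $B$ strictly lowers the cost. Thus $J^\sharp<J^*(\mu)$.

For (b), suppose $\pi_y^{\rm s}\ne0$. We can arrange
$$\int\varphi\,d\pi_y^{\rm ac}\le0<\int\varphi\,d\pi_y .$$
If $\pi^{\rm ac}_y=0$, take $\varphi=1$. Otherwise the normalization of $\pi_y^{\rm ac}$ differs from $\pi_y$, so some pair $(B,a)$ separates them. One optimal policy of the limit problem plays $1$ whenever the current state is unrevealed and $\int\varphi\,d\pi^{\rm ac}_{Y_t}\le0$. Its muted version is strictly suboptimal, and Theorem 3.1 applies. ∎

**Corollary 4.2.** *Let $Y_t=X_t+V_t$ on $\mathbb R^m$. The empirical optimal cost is consistent for every plant if and only if $V_0$ has a Lebesgue density or is constant.*

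*Proof.* Sufficiency follows from Theorem 4.1(a), using Bayes' formula in the first case. For necessity take a standard Gaussian prior. The law of $(Y,V)$ is then equivalent to $\mathrm{Leb}\otimes\mathrm{law}(V)$, so $\pi_y$ is equivalent to the law of $y-V$. ∎

**Remark 4.1.** A channel that is continuous in total variation on a separable metric space is dominated by $\sum_j2^{-j}Q(\cdot|x_j)$, for any dense sequence $(x_j)$. Its posteriors are therefore absolutely continuous. Thus the two cases of [1, Corollary 5.2] are instances of the two alternatives in (a).

Perfect observation of an uncountable state space satisfies the condition in (a) but not the one in (b). This agrees with [1, Theorems 4.3 and 4.4], where robustness under perfect observation needs the extra hypothesis of optimality from every initial state.

## 5. Linear Systems with Accurate Sensors

A Gaussian sensor satisfies both conditions of Theorem 4.1. We now show that the spurious information nevertheless persists until the sample is large relative to the sensor's accuracy. Consider
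$$X_{t+1}=AX_t+BU_t+DW_t,\qquad Y_t=CX_t+\sigma_nV_t .$$

**Assumption 5.1.** The state $X_0$ is deterministic, $\mu$ has a Lebesgue density on $\mathbb R^d$, the $V_t$ are standard Gaussian, and $0<\sigma_n\le1$.

Let $M_j$ be the block lower triangular matrix with blocks $CA^{a-b}D$, $1\le b\le a\le j$. It maps $W_{[s,s+j-1]}$ to its contribution to $Y_{[s+1,s+j]}$. With $\operatorname{rank}M_0=0$, put
$$r_0=0,\qquad r_j=\operatorname{rank}M_j-\operatorname{rank}M_{j-1}.$$
The number $d-r_j$ is the dimension of the space of first blocks of vectors in $\ker M_j$. This space shrinks as $j$ grows, so $r_j$ increases to a limit $r\le d$.

Let $J^{[k]}_n$ be the optimal cost under the true law $\mu$, at noise level $\sigma_n$, when the controller at time $t$ also knows $W_{[0,t-k]}$. It then knows the state with delay $k-1$.

**Theorem 5.1.** *Let Assumption 5.1 hold, and compute all costs at noise level $\sigma_n$.*

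*(a) If $n\sigma_n^{r_{k-1}}\to\infty$ and $n\sigma_n^{r_k}\to0$ for some $k\ge1$, then $J^*(\mu_n)-J^{[k]}_n\to0$ almost surely.*

*(b) If $n\sigma_n^{r}\to\infty$, then $J^*(\mu_n)-J^*(\mu)\to0$ almost surely. Moreover, $J(\mu,\gamma_n)-J^*(\mu)\to0$ in probability for every certainty equivalent design.*

*Proof.* We apply Lemma 2.2, with $G_t=W_{[0,t-k]}$ in (a) and trivial $G_t$ in (b). Obtain $\xi'$ by redrawing the planted entries not included in $G_t$. It is conditionally independent of $\Omega_T$ given $K_t$. In Appendix A.4 we prove
$$\sup_{|F|\le1}d_n(F)\to0,\tag{5.1}$$
which gives (H).

To verify (D) in (a), suppose $W_0,\dots,W_{s-1}$ have been decoded correctly. Subtract all known terms from $Y_{[s+1,s+k]}$, and project onto the orthogonal complement of the range of the last $k-1$ block columns of $M_k$. The result is $LW_s+e$, where $L$ has rank $r_k\ge1$ and $|e|\le\sigma_n|V_{[s+1,s+k]}|$.

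Select the sample point whose image under $L$ is nearest to this vector. An error requires some $i\ne I_s$ with
$$|L\xi_i-LW_s|\le2\sigma_n|V_{[s+1,s+k]}|.$$
The law of $LW_s$ has a density on a space of dimension $r_k$. By Lebesgue's differentiation theorem and a union bound, the conditional probability of this event given $(W_s,V)$ is almost surely $O(n\sigma_n^{r_k})$. This tends to zero. Dominated convergence and induction on $s$ give (D).

In (b), condition (D) is trivial and $\xi'$ is independent of the system. Applying (5.1) to $F=c(X_t,U_t)$ shows that $\mathbb EJ(\mu_n,\gamma_n)-\mathbb EJ(\mu,\gamma_n)\to0$ for every design. For a certainty equivalent design, the nonnegative loss $J(\mu,\gamma_n)-J^*(\mu)$ therefore has vanishing mean. ∎

**Example 5.1.** Let $W_t$ be standard Gaussian in $\mathbb R^3$, and let
$$X_t=(W_{t-1},W_{t-2}),\qquad Y_t=(W^1_{t-1},W^2_{t-2})+\sigma V_t .$$
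The controller guesses the signs of $W^3_{t-1}$ and $W^3_{t-2}$. For $t\ge2$, half of its guesses are wrong on average, whatever it does. Here $r_1=1$ and $r_2=r=2$. So the empirical optimal cost corresponds asymptotically to an error fraction of

- $0$, if $1\ll n\ll\sigma^{-1}$;
- $1/4$, if $\sigma^{-1}\ll n\ll\sigma^{-2}$;
- $1/2$, if $n\gg\sigma^{-2}$.

**Remark 5.1.** The statements about optimal costs in Theorem 5.1 extend to compact $\mathbb U$ when $c$ is bounded and uniformly continuous. Write a policy as a function of any side information and of the outputs with the control response subtracted. These do not depend on the actions. Rounding the actions to a finite $\delta$-net then changes the state by $O_T(\delta)$ up to time $T$, for every noise realization. Hence the optimal costs for finite nets approximate those for $\mathbb U$ uniformly in the noise laws.

## 6. Implications for Data-Driven Learning

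We return to the general model and apply the quantization remedy of [6, 8] to the observations. By a Borel embedding we may take $\mathbb Y=[0,1)$. Let $\Gamma_k$ consist of the policies that use each $Y_t$ only through $\lfloor kY_t\rfloor$.

**Theorem 6.1.** *Let $k_n\to\infty$, and consider designs $\gamma_n\in\Gamma_{k_n}$ with $J(\mu_n,\gamma_n)\le\inf_{\gamma\in\Gamma_{k_n}}J(\mu_n,\gamma)+1/n$.*

*(a) If $\log k_n/\log n\to0$, then for every model of Section 1.1, both $J(\mu_n,\gamma_n)$ and $J(\mu,\gamma_n)$ converge almost surely to $J^*(\mu)$.*

*(b) Otherwise there is a model in which, for every such design, both convergences fail almost surely.*

*Proof.* (a) Let $J_T$ be the cost of the first $T$ stages. Over these stages, $\Gamma_k$ gives at most $|\mathbb U|^{Tk^T}$ distinct maps from observations to actions. For each of them, the planting estimate gives $|\mathbb EJ_T(\mu_n,\gamma)-J_T(\mu,\gamma)|\le T^3/n$. The bound (2.5) also holds for $J_T(\mu_n,\gamma)$.

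Since $k_n^T=n^{o(1)}$, the union bound over these maps is summable in $n$. Letting $T\to\infty$, we obtain
$$\sup_{\gamma\in\Gamma_{k_n}}|J(\mu_n,\gamma)-J(\mu,\gamma)|\to0\quad\text{almost surely}.$$
Lemma A.1 finishes the argument.

(b) Choose $d$ such that $k_n^d\ge n^2$ along a subsequence. Modify Example (i) so that $A$ is uniform on $[0,1)^d$ and the state stores a clock and $W_0$. Let $Y_0$ be constant. At time $j=1,\dots,d$, the sensor outputs the coordinate $A^j$ if $Z=1$, and independent uniform noise otherwise. The only cost is $1\{U_d\ne Z\}$, at time $d$. Then $J^*(\mu)=\beta^d(1-p)$.

Consider guessing $1$ exactly on the quantization cubes that contain a sample point with $Z=1$. Its error probability in the empirical model is at most $nk_n^{-d}$. Thus $J(\mu_n,\gamma_n)\le2/n$ along the subsequence.

Since $\mu_n(Z=0)\to1-p>0$, the set of observations on which $\gamma_n$ guesses $1$ must have volume tending to zero. The true observations are uniform and independent of $Z$, so $J(\mu,\gamma_n)\to\beta^dp$ along the subsequence. ∎

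## 7. Conclusion

With finitely many actions and bounded discounted cost, the optimal cost of the empirical noise model always converges. The limit problem has the true dynamics but gives the controller extra information, namely the unordered set of exposed disturbances. This determines the true performance of certainty equivalent designs and the channels for which they can be trusted.

Two cases are not settled here. For general compact action sets, Example (iv) shows that a second source of error appears. For linear systems, we have not treated the critical regimes in which $n\sigma_n^{r_k}$ has a positive finite limit.

## Appendix A. Technical Results

### A.1. Approximation by quantized policies

**Lemma A.1.** *For every disturbance law $\nu$, $\inf_{\gamma\in\Gamma_k}J(\nu,\gamma)\to J^*(\nu)$ as $k\to\infty$.*

*Proof.* Fix $\gamma$ and use the reference law with disturbance law $\nu$. For each action history, the function $1\{\gamma_t=u\}$ can be approximated in $L^1$ by uniformly continuous functions on $[0,1)^{t+1}$. Hence it is an $L^1$ limit, as $k\to\infty$, of functions constant on the cubes of side $1/k$.

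Choosing the action with the largest approximant gives $\gamma^k\in\Gamma_k$ with $\mathbb P(\gamma_t^k(H_t)\ne\gamma_t(H_t))\to0$ for each $t$. By (1.1) and discounting, $J(\nu,\gamma^k)\to J(\nu,\gamma)$. ∎

The policies in $\bigcup_k\Gamma_k$ that play a fixed action after some finite time form a countable family. By the lemma, its infimal cost is $J^*(\nu)$ for every $\nu$. Thus $J^*(\mu_n)$ is Borel in the sample, and choosing the first $1/n$-optimal member gives a certainty equivalent design.

### A.2. Proof of Lemma 2.3

Given $(h,\xi)$, *flag* the index $i$ if there are $s<t$ and distinct indices $i_0,\dots,i_{t-1}$, with $i_s=i$, such that the history $h$ and the disturbances $\xi_{i_0},\dots,\xi_{i_{t-1}}$ give a point of $N_{t,s}$. Let $\hat G_t(h,\xi)$ be the set of flagged entries.

Thus $i$ is flagged exactly when $\xi_i$ lies in a finite union of $\mu$-null sections determined by $h$ and the other entries. If $\xi_i$ is independent of $H_t$ and the other entries, this has probability zero. That proves the assertion about an independent sample. After conditioning on the planted indices, it also excludes every $i\notin\{I_0,\dots,I_{t-1}\}$.

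Now let $i=I_s$ with $s<t$. The other entries consist of the $W_j$ with $j<t$, $j\neq s$, and of variables independent of $(H_t,W_{[0,t-1]})$. By (1.2), almost surely $i$ is flagged only if $s\in S_t$. Conversely, if $s\in S_t$, the tuple $(I_0,\dots,I_{t-1})$ flags $i$. ∎

### A.3. Proof of Lemma 2.4

An exposed value lies in a $\mu$-null set, so it is not an atom of $\mu$. The exposed values are therefore distinct almost surely. Given $\Omega_T$, the vector $\xi'$ contains them in uniformly random distinct positions, with fresh draws elsewhere. This conditional law depends only on the unordered set $G_t$, which proves conditional independence.

For the limit, it suffices to treat $F$ supported on an event $E$ on which $S_0\subset\dots\subset S_t$ take fixed values. Write $R$ for the value of $S_t$, and put
$$R^c=\{0,\dots,T-1\}\setminus R=\{s_1,\dots,s_b\},\qquad \Theta=(H_t,U_t,W_R).$$
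On $E$, the pair $(K_t,U_t)$ is a fixed function of $\Theta$.

*Step 1: On $E$, the law of $(\Theta,W_{R^c})$ is absolutely continuous with respect to $\mathrm{law}(\Theta)\otimes\mu^{b}$.*

Let $M$ be null for the product measure. Let $m_j(\theta,w_{s_1},\dots,w_{s_j})$ be the integral of $1_M$ over the remaining $b-j$ coordinates. Then
$$m_0(\Theta)=0\ \text{ a.s.},\qquad m_b=1_M,\qquad \int m_j\,\mu(dw_{s_j})=m_{j-1}.$$
So membership in $M$ almost surely implies membership in one of the sets $\{m_{j-1}=0,\ m_j>0\}$.

All sections of the $j$th set in the variable $w_{s_j}$ are $\mu$-null. If $s_j\ge t$, the set has probability zero by independence. If $s_j<t$, membership implies $s_j\in S_t$ by (1.2), which is impossible on $E$. This proves Step 1.

*Step 2: Averaging over the positions.*

By Step 1, the signed measure $\mathbb E[F;(\Theta,W_{R^c})\in\cdot\,]$ has an integrable density $\ell(\theta,w)$. Condition on $I_R$, and let $z$ denote the other $m=n-|R|$ entries of $\xi$. With respect to $\mathrm{law}(\Theta)\otimes\mu^m$, the signed measure $\mathbb E[F;(\Theta,z)\in\cdot\,]$ has density
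$$\mathcal U_m\ell(\theta,z)=\frac{(m-b)!}{m!}\sum_{i_1,\dots,i_b\ \text{distinct}}\ell(\theta,z_{i_1},\dots,z_{i_b}).$$
For $\xi'$ the corresponding density is $\bar\ell(\theta)=\int\ell(\theta,\cdot)\,d\mu^b$. Hence $d_n(F)\le\|\mathcal U_m\ell-\bar\ell\|_{L^1}$.

If $\ell$ is bounded, the variance of $\mathcal U_m\ell$ given $\theta$ is $O(1/m)$, because only that fraction of pairs of index tuples overlap. Both $\ell\mapsto\mathcal U_m\ell$ and $\ell\mapsto\bar\ell$ are $L^1$ contractions. Truncation therefore gives convergence for every integrable $\ell$. ∎

### A.4. Proof of (5.1) in Theorem 5.1

In case (a), let $R=\{s:0\le s\le t-k\}$ and $\bar r=r_{k-1}$. In case (b), let $R=\emptyset$ and $\bar r=r$. In both cases $n\sigma^{\bar r}\to\infty$, where $\sigma=\sigma_n$. As before, $R^c$ is the complement in $\{0,\dots,T-1\}$.

*Reduction.* Condition on $U_{[0,t]}$, $W_R$ and $I_R$. After known terms are subtracted, the observations up to time $t$ are $MW_{R^c}+\sigma V_{[0,t]}$ for a fixed matrix $M$. Condition also on their component orthogonal to the range of $M$, which is independent noise.

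Call the remaining component $y\in\mathbb R^\rho$, where $\rho=\operatorname{rank}M$. Replace $F$ by its conditional expectation given these variables and $(y,W_{R^c})$. As in Step 2 above, it suffices to bound the norm of $\mathcal U_m\ell-\bar\ell$ in $L^1(dy\otimes\mu^m)$, where
$$\ell(y,w)=F(y,w)\,\varphi_\sigma(y-Mw)$$
and $\varphi_\sigma$ is the $N(0,\sigma^2I_\rho)$ density.

*Truncation.* Fix $\kappa<\infty$. Set $F=0$ unless $|y-Mw|\le\kappa$ and, for each $s\in R^c$, both $|w_s|$ and the density of $\mu$ at $w_s$ are at most $\kappa$. The resulting error tends to zero as $\kappa\to\infty$, uniformly in $n$ and $F$. After truncation, $y$ ranges over a bounded set. Constants $c_1,c_2,\dots$ below do not depend on $n$, $F$ or the conditioning.

*Variance.* For nonempty $\alpha\subset R^c$, let $\ell_\alpha(y,w_\alpha)$ be the $\mu$-integral of $|\ell|$ over the coordinates outside $\alpha$. A fraction $O(n^{-j})$ of the pairs of index tuples share exactly $j$ indices. Disjoint tuples contribute no covariance. For the others, condition on the shared entries and apply the Cauchy–Schwarz inequality. This gives
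$$\operatorname{Var}\big(\mathcal U_m\ell(y,\cdot)\big)\le c_1\sum_{\alpha\ne\emptyset}n^{-|\alpha|}\,\mathbb E\,\ell_\alpha(y,W_\alpha)^2 .$$

Let $\rho_\alpha$ be the rank of the block columns of $M$ outside $\alpha$. These columns map the truncated product measure to a measure with bounded density on a subspace of dimension $\rho_\alpha$. Integrating the Gaussian density along that subspace gives $\ell_\alpha\le c_2\sigma^{-(\rho-\rho_\alpha)}$. Since also $\int\mathbb E\ell_\alpha\,dy\le1$,
$$\int\operatorname{Var}\big(\mathcal U_m\ell(y,\cdot)\big)\,dy\le c_3\sum_{\alpha\neq\emptyset}n^{-|\alpha|}\sigma^{-(\rho-\rho_\alpha)}.\tag{A.1}$$

*Ranks.* Add the block columns of $M$ from the latest disturbance to the earliest. By time invariance, column $s$ raises the rank by $r_{(t-s)^+}\le\bar r$. If the columns in $\alpha$ are skipped, each retained column raises the rank by at least as much as before. Hence $\rho-\rho_\alpha\le|\alpha|\,\bar r$.

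The right side of (A.1) is therefore at most $c_3\sum_{\alpha\ne\emptyset}(n\sigma^{\bar r})^{-|\alpha|}$, which tends to zero. Since $y$ ranges over a bounded set, the Cauchy–Schwarz inequality gives convergence in $L^1$. Letting $\kappa\to\infty$ proves (5.1). ∎

## References

[1] A. D. Kara and S. Yüksel. Robustness to incorrect system models in stochastic control. *SIAM J. Control Optim.*, 58, 2020. arXiv:1803.06046.

[2] Y. Zhou, Y. Song, and S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.

[3] X. Chen, E. S. Isik, and J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520.

[4] Y. E. Demirci, A. D. Kara, and S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.

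[5] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Oper. Res. Lett.*, 24, 1999.

[6] P. Carpentier, J.-P. Chancelier, G. Cohen, and M. De Lara. *Stochastic Multi-Stage Optimization*. Springer, 2015.

[7] G. Ch. Pflug and A. Pichler. From empirical observations to tree models for stochastic optimization: convergence properties. *SIAM J. Optim.*, 26, 2016.

[8] J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel. Estimating processes in adapted Wasserstein distance. *Ann. Appl. Probab.*, 32, 2022.

[9] M. Kearns, Y. Mansour, and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems 12*, 1999.

[10] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Oper. Res.*, 58, 2010.

[11] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.

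[12] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

[13] M. K. Sain and J. L. Massey. Invertibility of linear time-invariant dynamical systems. *IEEE Trans. Automat. Control*, 14, 1969.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.
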